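# The Least Broken Optimum Is Decided by Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the head dimension cuts a block of a rotation-invariant similarity, every best attention head breaks the symmetry, and a uniformly random rotation disturbs all of them equally. We ask how little a best head can be disturbed by *small* rotations, and we answer exactly for directions in $\mathbb R^3$. Suppose the budget affords $r$ of the $n=2l+1$ directions of a block of strength $\lambda$. The least possible sensitivity to infinitesimal rotations is $\lambda^2(n^2-q^2)/2$, where $q$ is whichever of $r$ and $n-r$ is odd. One direction therefore costs $2l(l+1)\lambda^2$, while two cost only $4l\lambda^2$. The formula comes from a sharp isoperimetric inequality for real subspaces of spherical harmonics. For $2\le r\le n-2$ the minimiser is unique up to rotation and is symmetric about an axis. We deduce a sensitivity floor for every head, optimal or not, and we solve the weakly penalised training objective exactly at these budgets. The gap between odd and even persists on spheres of every higher dimension.

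## 1. Introduction

A model that cannot afford a symmetry may still have many ways to break it. Chlon & Chlon (2026) show that an attention head fitted by squared error to a rotation-invariant similarity keeps the strongest shells of spherical harmonics whole and keeps an arbitrary subspace of the next shell. Their measure of breaking, the change in output under a uniformly random rotation, has the same value for every subspace.

These optimal heads are nevertheless different. Beyond the linear shell they form a family of dimension at least four, so they cannot all be rotated copies of one head. Moreover, consistency is often wanted for small transformations, such as a slight tilt of a molecule or a sensor. This suggests a question: **among the equally good broken heads, which is the least broken, and how broken must it be?**

The answer depends on parity. A rotation about an axis turns directions in pairs. A head that keeps a few well-chosen pairs can absorb most of any small rotation inside its own feature space. A head that keeps an odd number of directions always leaks a fixed amount, which it can spread over its features but cannot remove.

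**Contributions.**

- **An exact floor** (Section 3): a sharp inequality for real subspaces of a shell, with all equality cases, an extension to arbitrary matrices, and an asymptotic version in every dimension.
- **Attention heads** (Section 4): the least broken optimal heads, an explicit bound for nearly optimal heads, and the exact minimisers under a weak consistency penalty.
- **A procedure** (Section 5) for bounding how much of a trained head's sensitivity is forced by its spectrum.

## 2. The idea: small rotations and pairs

**Heads and shells.** Tokens $x,y$ are independent and uniform on $S^2$. A head of dimension $k$ is a similarity $s(x,y)=\phi_Q(x)^\top\phi_K(y)$ with square-integrable features in $\mathbb R^k$. We identify it with its integral operator $T$, which can be any real operator of rank at most $k$. Matrix and operator norms are Hilbert–Schmidt unless marked otherwise.

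Let $V_j$ be the *shell* of real spherical harmonics of degree $j$, and let $Q_j$ project onto it. Write $P_W$ for the orthogonal projection onto a subspace $W$.

**Local sensitivity.** Let $S_\theta(T)=\mathbb E[(s(x,y)-s(gx,gy))^2]$, where $g$ rotates by the angle $\theta$ about a uniformly random axis. Let $A_1,A_2,A_3$ generate rotations about the coordinate axes. The *local sensitivity* is

$$\mathcal E(T)=\sum_{i=1}^3\|A_iT-TA_i\|^2 .$$

This is the summed mean square of the derivatives of the logit along the three rotations. For a head supported on finitely many shells, $S_\theta=\theta^2\mathcal E/3+O(\theta^4)$. In general we define $\mathcal E(T)\in[0,\infty]$ by summing over the blocks $Q_jTQ_{j'}$. Discarding blocks increases neither $\mathcal E$ nor $S_\theta$.

**Why parity matters.** For a subspace $W$ of a shell, antisymmetry of the generators gives

$$\mathcal E(P_W)=2\sum_i\|(I-P_W)A_iP_W\|^2 . \tag{1}$$

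So $\mathcal E$ measures how much of $W$ leaks out under rotation, and it plays the role of a perimeter. A real unit vector $v$ is orthogonal to each $A_iv$, so a line leaks all of its motion. A plane can turn within itself. The theorem below shows how this difference persists in every dimension of $W$.

## 3. The exact floor on local sensitivity

### 3.1 Construction

Fix $l\ge1$ and put $n=2l+1$. On $V_l$ the generators are real antisymmetric matrices, they act irreducibly, and

$$[A_1,A_2]=A_3\ \text{ (and cyclically)},\qquad \sum_iA_i^2=-l(l+1)I. \tag{2}$$

Write $V_l=E_0\oplus\dots\oplus E_l$, where $E_m$ holds the harmonics of azimuthal frequency $m$. Thus $-A_3^2=m^2$ on $E_m$, and the dimensions are $d_0=1$ and $d_m=2$ for $m\ge1$. The $E_m$ are irreducible and pairwise inequivalent under rotations about the third axis.

The generators $A_1,A_2$ map $E_m$ into $E_{m-1}\oplus E_{m+1}$. Put $w_m=\sum_i\|P_{E_{m+1}}A_iP_{E_m}\|^2$, with $w_{-1}=w_l=0$. Taking the trace of the last identity in (2) over $E_m$ gives $w_{m-1}+w_m+d_mm^2=d_ml(l+1)$. Hence

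$$w_m=l(l+1)-m(m+1)=\frac{n^2-(2m+1)^2}{4}\qquad(0\le m\le l). \tag{3}$$

**Axial subspaces.** For $0<r<n$, define

$$W_r=\begin{cases}E_0\oplus\dots\oplus E_{(r-1)/2}, & r\text{ odd},\\[2pt] E_{l-r/2+1}\oplus\dots\oplus E_l, & r\text{ even}.\end{cases}$$

An odd budget takes the lowest frequencies and an even budget takes the highest. Note that $W_r^\perp=W_{n-r}$. Exactly one of $r$ and $n-r$ is odd. Call it $q$, and set

$$b_r=\frac{n^2-q^2}{2}.$$

By (1) and (3), $\mathcal E(P_{W_r})=b_r$.

### 3.2 The theorem

**Theorem 3.1 (Parity law).** *Every real subspace $W\subset V_l$ of dimension $0<r<n$ satisfies*

$$\boxed{\ \mathcal E(P_W)\ \ge\ b_r=\frac{n^2-q^2}{2}.\ }$$

*If $r\in\{1,n-1\}$, equality always holds. If $2\le r\le n-2$, equality holds exactly for the rotated copies of $W_r$. In that case the Hessian of $W\mapsto\mathcal E(P_W)$ on the Grassmannian is positive definite transverse to this orbit.*

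*Proof of the inequality.* Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the quaternion units, and form the $n\times n$ quaternion matrix

$$D=\mathbf e_1A_1+\mathbf e_2A_2+\mathbf e_3A_3 .$$

It is Hermitian, because the units are imaginary and the $A_i$ are antisymmetric. By (2), $D^2=l(l+1)I+D$. Therefore $\Pi=(D+lI)/n$ is an orthogonal projection.

In a real orthonormal basis adapted to $W\oplus W^\perp$, write

$$\Pi=\begin{pmatrix}C&B^*\\ B&C'\end{pmatrix},\qquad nB=\sum_i\mathbf e_iB_i,$$

where $B_i$ is the block of $A_i$ from $W$ to $W^\perp$. The identity $\Pi^2=\Pi$ gives $B^*B=C-C^2$.

A Hermitian quaternion matrix is unitarily diagonalisable with real eigenvalues (Zhang, 1997). Let $t_1,\dots,t_r\in[0,1]$ be those of $C$. Every diagonal entry of $C$ equals $l/n$. Together with (1), this gives

$$\mathcal E(P_W)=2n^2\sum_{j=1}^rt_j(1-t_j),\qquad \sum_{j=1}^rt_j=\frac{rl}{n}=\frac r2-\frac{r}{2n}. \tag{4}$$

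Now consider numbers $t_j\in[0,1]$ whose sum is fixed and has fractional part $f\in(0,1)$. They form a polytope, and each vertex has exactly one non-integer coordinate, equal to $f$. A strictly concave function attains its minimum only at vertices. So

$$\sum_jt_j(1-t_j)\ge f(1-f), \tag{5}$$

with equality exactly when only one $t_j$ lies in $(0,1)$.

For odd $r$ we have $f=\frac12-\frac r{2n}$, and $2n^2f(1-f)=(n^2-r^2)/2$. For even $r$ we have $f=1-\frac r{2n}$, and $2n^2f(1-f)=(n^2-(n-r)^2)/2$. This proves the inequality. Since $B^*B=C-C^2$, equality holds exactly when $B$ has quaternion rank one. Appendix A classifies these subspaces and proves the Hessian statement. ∎

In words: a subspace that leaked nothing would make all the eigenvalues $t_j$ equal to $0$ or $1$. But their sum is fixed by the dimension and is not an integer. For small even $r$ it just misses an integer, and for small odd $r$ it misses by nearly one half.

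### 3.3 Simple cases and extensions

**One direction against two.** We have $b_1=2l(l+1)$ and $b_2=4l$. Adding a second direction divides the least sensitivity by $(l+1)/2$.

**Corollary 3.2 (Arbitrary matrices).** *If a real matrix $M$ on $V_l$ has singular values $\sigma_1\ge\dots\ge\sigma_n$, then*

$$\mathcal E(M)\ge\sum_{t=1}^{n-1}b_t(\sigma_t-\sigma_{t+1})^2. \tag{6}$$

*Equality holds for $M=\sum_mc_mP_{E_m}$ whenever $(c_m)$ is nonnegative and monotone.*

*Proof.* Write $M=\sum_a\sigma_au_av_a^\top$ with orthonormal bases $(u_a)$ and $(v_a)$. For a generator $A$ and $a<b$, put $\alpha=\langle u_a,Au_b\rangle$ and $\beta=\langle v_a,Av_b\rangle$. In these bases, the $(a,b)$ and $(b,a)$ entries of $AM-MA$ contribute

$$(\sigma_b\alpha-\sigma_a\beta)^2+(\sigma_a\alpha-\sigma_b\beta)^2=(\sigma_a-\sigma_b)^2(\alpha^2+\beta^2)+2\sigma_a\sigma_b(\alpha-\beta)^2 .$$

Drop the last term and use $(\sigma_a-\sigma_b)^2\ge\sum_{a\le t<b}(\sigma_t-\sigma_{t+1})^2$.

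For fixed $t$, sum $\alpha^2$ over the three generators and all $a\le t<b$. By (1), the result is half the local sensitivity of the projection onto $\operatorname{span}(u_1,\dots,u_t)$. It is therefore at least $b_t/2$. The same holds for $\beta^2$, which proves (6).

For the stated $M$, both sides of (6) equal $2\sum_{m<l}w_m(c_m-c_{m+1})^2$. ∎

**Remark 3.3 (Real features cause the parity effect).** For a complex subspace, repeat the proof with $\mathbf e_i$ replaced by $-\mathrm i$ times the $i$-th Pauli matrix. There are then $2r$ eigenvalues with sum $r-r/n$, and the bound becomes $\mathcal E\ge r(n-r)$. This has no parity dependence and is strictly smaller than $b_r$.

**Beyond three dimensions.** On the harmonics of degree $l$ in $d\ge3$ variables, define $\mathcal E$ using all the generators $x_a\partial_b-x_b\partial_a$ with $a<b$. Let $b_r^{(d)}(l)$ be its minimum over real orthogonal projections of rank $r$.

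**Theorem 3.4 (Parity on every sphere).** *Fix $d\ge3$ and $r\ge1$. If $r$ is even, then $b_r^{(d)}(l)\le2(d-2)rl$ for all $l\ge r/2$. If $r$ is odd, then*

$$1\le\liminf_{l\to\infty}\frac{b_r^{(d)}(l)}{l^2}\le\limsup_{l\to\infty}\frac{b_r^{(d)}(l)}{l^2}\le2 .$$

The constants for odd $r$ depend on neither $r$ nor $d$. The proof is in Appendix C.

## 4. The least broken attention heads

**Optimal heads.** We use the setting of Corollary 4.3 of Chlon & Chlon (2026). The target similarity has operator

$$K=\sum_{j=0}^L\lambda_jQ_j,\qquad\lambda_0>\dots>\lambda_L>0,$$

and the loss is $R(T)=\|T-K\|^2$. Let $k=l^2+r$ with $1\le l\le L$ and $0<r<n$. Let $R^\star$ be the least loss at head dimension $k$. Chlon & Chlon show that the optimal heads are exactly

$$T_W=F+\lambda_lP_W,\qquad F=\sum_{j<l}\lambda_jQ_j,\qquad W\subset V_l,\quad\dim W=r .$$

Under a uniformly random rotation, each has sensitivity $2\lambda_l^2r(1-r/n)$.

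**Corollary 4.1 (Least broken optimum).** *The least local sensitivity of an optimal head is $\lambda_l^2b_r$. For $2\le r\le n-2$ it is attained exactly by the rotated copies of $T_{W_r}$. For uniformly random $W$, the mean local sensitivity is $\lambda_l^2(l+1)r(n-r)$.*

*Proof.* Since $F$ commutes with rotations, $\mathcal E(T_W)=\lambda_l^2\mathcal E(P_W)$, and Theorem 3.1 applies.

For the mean, write $A_i$ in a uniformly random orthonormal basis. Each off-diagonal entry has mean square $\|A_i\|^2/(n(n-1))$. Now use (1) and $\sum_i\|A_i\|^2=nl(l+1)$. ∎

**Nearly optimal heads.** The floor does not rely on exact optimisation or on infinitesimal angles. Put $\lambda_{L+1}=0$ and $\Delta=\min(\lambda_{l-1}^2-\lambda_l^2,\ \lambda_l^2-\lambda_{l+1}^2)$.

**Proposition 4.2 (Robust floor).** *Let $T$ be any head of dimension $k$ with $R(T)\le R^\star+\varepsilon$, and put $\eta=\max\{0,\ \lambda_l(1-\varepsilon/\Delta)-\sqrt{2\varepsilon}\}$. Then*

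$$\mathcal E(T)\ge b_r\eta^2,\qquad S_\theta(T)\ge\frac{\sin^2(l\theta)}{3l^2}\,b_r\eta^2\quad\text{for }0<\theta\le\pi/l .$$

Appendix B gives the proof.

**What a consistency penalty selects.** Let $I_r=\{m:E_m\subset W_r\}$.

**Theorem 4.3 (Exact selection of an axis).** *Let $2\le r\le n-2$. There are $\theta_0,\gamma_0>0$ with the following properties.*

*(a) For $0<\theta<\theta_0$, the optimal heads with least $S_\theta$ are exactly the rotated copies of $T_{W_r}$.*

*(b) For $0<\gamma<\gamma_0$, the minimisers of $R(T)+\gamma\mathcal E(T)$ over all heads of dimension $k$ are exactly the rotated copies of*

$$F+\lambda_l\sum_{m\in I_r}c_mP_{E_m}.$$

*Here $c_m=0$ for $m\notin I_r$, and the other coefficients solve*

$$d_m(1-c_m)=2\gamma\big[w_{m-1}(c_m-c_{m-1})+w_m(c_m-c_{m+1})\big],\qquad m\in I_r. \tag{7}$$

*Proof sketch.* The subspace $W_r$ is a critical point of every smooth rotation-invariant function on the Grassmannian. Theorem 3.1 makes it a nondegenerate global minimiser of $\mathcal E$, so it stays the minimiser under small invariant perturbations. Symmetry then forces the diagonal form, and (7) is the remaining least-squares condition. Appendix B gives the full proof. ∎

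In words: the loss alone allows optimal heads with no continuous symmetry. An arbitrarily weak penalty restores exact symmetry about one axis. For $r=2$, the head keeps the highest-frequency pair with weight $\lambda_l/(1+2l\gamma)$.

The angle in (a) must be restricted. Take $l=r=2$. The traceless part of $P_W$ has components of degrees 2 and 4 only, with squared norms $a$ and $b$ satisfying $a+b=6/5$. The Casimir eigenvalues and characters of these degrees give $\mathcal E=6a+20b$ and $S_{2\pi/3}=\frac{12}{5}a+2b$. So the head least sensitive to small rotations is the most sensitive to rotations by $2\pi/3$.

**Stronger penalties spend the budget in pairs.**

**Corollary 4.4 (Value of an unpaired dimension).** *Let the target be the single shell $Q_l$. Fix $k$ and $\tau\ge0$. Then*

$$\lim_{l\to\infty}\ \sup_{\operatorname{rank}T\le k}\Big[\|Q_l\|^2-\|T-Q_l\|^2-\frac{\tau}{l^2}\mathcal E(T)\Big]=\begin{cases}k, & k\text{ even},\\[2pt] k-1+\dfrac1{1+2\tau}, & k\text{ odd}.\end{cases}$$

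*Proof.* Replacing $T$ by $M=Q_lTQ_l$ cannot lower the bracket. For $k<n$ we have $\sigma_{k+1}=0$. Using $\operatorname{tr}M\le\sum_t\sigma_t$ and (6), the bracket is at most

$$\sum_{t\le k}(2\sigma_t-\sigma_t^2)-\frac{\tau b_k}{l^2}\sigma_k^2\ \le\ k-1+\frac1{1+\tau b_k/l^2}.$$

The ratio $b_k/l^2$ tends to $0$ for even $k$ and to $2$ for odd $k$. This gives the upper bound.

For even $k$, take $M=P_{W_k}$. For odd $k$, take $M=P_{W_{k-1}}+\sigma P_{E_0}$ with $\sigma=1/(1+2\tau)$, where $W_0=0$ and $b_0=0$. Since $\sqrt{\mathcal E}$ is a seminorm,

$$\mathcal E(M)\le\big(\sqrt{b_{k-1}}+\sigma\sqrt{b_1}\big)^2=2\sigma^2l^2+o(l^2).$$

Both choices attain the limit. ∎

Exact symmetry forces a head to buy the whole shell or none of it. At this scale of penalty, it can buy directions two at a time at no cost, while the value of a leftover dimension vanishes as $\tau$ grows.

## 5. Diagnosing avoidable sensitivity

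Corollary 3.2 assumes nothing about the training loss. It therefore also applies to the centred logits of a softmax head.

> **Procedure: how much local sensitivity does the spectrum force?**
>
> 1. **Measure.** Estimate $\mathcal E(T)$ by differentiating the logit along joint rotations of query and key.
> 2. **Project.** For each shell, form $Q_lTQ_l$ and compute its singular values.
> 3. **Compute the floor.** Add the right sides of (6) over the shells. No head with these singular values has smaller $\mathcal E$.
> 4. **Compare.** If the head is close to some $T_W$, replace it by $T_{W_r}$. This has optimal loss and the least sensitivity among optimal heads.
> 5. **Check parity.** If $r$ is small and odd, also compare head dimensions $k-1$ and $k+1$.

Table 1 evaluates the formulas on part of the range studied by Chlon & Chlon. The budgets that look least broken under uniform rotations have the highest local floor.

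**Table 1.** Optimal heads that cut the shell $l=3$, in units of $\lambda_3^2$.

| Head dimension $k$ | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|
| Sensitivity to uniform rotations | 12/7 | 20/7 | 24/7 | 24/7 | 20/7 | 12/7 |
| Least local sensitivity | 24 | 12 | 20 | 20 | 12 | 24 |
| Mean local sensitivity | 24 | 40 | 48 | 48 | 40 | 24 |

## 6. Applicability, related work and limits

**Where it applies.** Inequality (6) holds for any real square-integrable similarity between directions in $\mathbb R^3$, whatever network computes its features. The identification of the best heads also needs squared error and independent uniform tokens.

**Related work.**

*Capacity and symmetry.* Chlon & Chlon (2026) supply the model, the family of optima and the sensitivity to uniform rotations. They do not distinguish members of that family. Penalising derivatives along a symmetry goes back to Simard et al. (1991), and Gruver et al. (2023) use such derivatives to measure equivariance.

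*Spin states.* The complex case $r=1$ of Remark 3.3 is the classical fact that coherent states minimise total spin variance (Delbourgo, 1977). Chryssomalakos et al. (2019) identify the complex subspaces of largest mean spin, a quantity that vanishes for every real subspace. Serrano-Ensástiga et al. (2024) study the opposite extreme, the states most sensitive to rotation.

*Rearrangement.* Coupling a spin to a spin $\frac12$ is standard in the Lieb–Solovej theory (Lieb & Solovej, 2014; see also Reuvers, 2026). Abreu (2026) proves an isospectral form of their inequality for Husimi functions, with the weight basis extremal. Remark 3.3 is a close relative of that work, and we claim no priority for it. The complex bound is attained by no real subspace and is too small by the factor $l+1$ at $r=1$. The new content here is the real inequality, its rigidity and its consequences. The level-set step in Corollary 3.2 follows the Pólya–Szegő method, whose quantum analogue appears in De Palma et al. (2016).

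*Matrix geometry.* The matrix $D$ is the spin–orbit operator underlying the fuzzy-sphere Dirac operator (Grosse & Prešnajder, 1995). Hastings & Loring (2010) use matrices of this form to build indices, including one for time-reversal symmetry. Fliss et al. (2024) treat projections as regions of a fuzzy sphere and obtain minimal caps semiclassically.

*Other tools.* Criticality of isolated symmetric points is an instance of the principle of Palais (1979). The Gaussian rounding in Appendix C is the one used by Briët et al. (2010).

**Limitations.** The thresholds in Theorem 4.3 are not explicit. We do not determine the penalised optimum for every $\gamma$, nor the sharp constant in Theorem 3.4 for $d>3$. The results concern global optima and lower bounds, and do not say which head gradient descent finds. No training experiments were run.

## Impact Statement

This work is theoretical. It may help in choosing head dimensions and consistency penalties for models of directional data.

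## References

- Abreu, L. D. (2026). Isospectral majorization and isoperimetric inequalities for coherent states on the Bloch sphere. arXiv:2608.12248.
- Briët, J., de Oliveira Filho, F. M., Vallentin, F. (2010). The positive semidefinite Grothendieck problem with rank constraint. *ICALP*.
- Chlon, M., Chlon, L. (2026). Symmetry breaking is the price of finite capacity. arXiv:2610.36138.
- Chryssomalakos, C., Guzmán-González, E., Hanotel, L., Serrano-Ensástiga, E. (2019). Stellar representation of Grassmannians. arXiv:1909.02592.
- De Palma, G., Trevisan, D., Giovannetti, V. (2016). Passive states optimize the output of bosonic Gaussian quantum channels. *IEEE Trans. Inf. Theory* 62.
- Delbourgo, R. (1977). Minimal uncertainty states for the rotation and allied groups. *J. Phys. A* 10.
- Fliss, J. R., Frenkel, A., Hartnoll, S. A., Soni, R. M. (2024). Minimal areas from entangled matrices. arXiv:2408.05274.
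- Grosse, H., Prešnajder, P. (1995). The Dirac operator on the fuzzy sphere. *Lett. Math. Phys.* 33.
- Gruver, N., Finzi, M., Goldblum, M., Wilson, A. G. (2023). The Lie derivative for measuring learned equivariance. *ICLR*.
- Hastings, M. B., Loring, T. A. (2010). Almost commuting matrices, localized Wannier functions, and the quantum Hall effect. *J. Math. Phys.* 51.
- Lieb, E. H., Solovej, J. P. (2014). Proof of an entropy conjecture for Bloch coherent spin states and its generalizations. *Acta Math.* 212.
- Palais, R. S. (1979). The principle of symmetric criticality. *Comm. Math. Phys.* 69.
- Reuvers, R. (2026). Minimal output entropy for the channels that add or remove a box of a Young diagram, and a Pauli principle for every permutation symmetry. arXiv:2609.33498.
- Serrano-Ensástiga, E., Chryssomalakos, C., Martin, J. (2024). Quantum metrology of rotations with mixed spin states. arXiv:2404.15548.
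- Simard, P., Victorri, B., LeCun, Y., Denker, J. (1991). Tangent Prop. *NIPS*.
- Zhang, F. (1997). Quaternions and matrices of quaternions. *Linear Algebra Appl.* 251.

## Appendix A. Equality and rigidity in Theorem 3.1

We identify the quaternions $\mathbb H$ with $\mathbb R^4$, with inner product $\langle p,p'\rangle=\operatorname{Re}(p\,\overline{p'})$. Exchanging $W$ and $W^\perp$ preserves $\mathcal E$ and replaces $B$ by $B^*$.

### A.1 Equality cases

If $r=1$, then $P_WA_iP_W=0$, so (1) and (2) give $\mathcal E=2l(l+1)=b_1$. The case $r=n-1$ follows by taking complements.

Now let $2\le r\le n-2$ and suppose equality holds. Then $nB=uv^*$ for nonzero $u\in\mathbb H^{n-r}$ and $v\in\mathbb H^r$. Let $\mathcal U,\mathcal V\subset\mathbb H$ be the real spans of the entries of $u$ and $v$. The entries $u_a\bar v_b$ are purely imaginary, so $\mathcal U\perp\mathcal V$. Either the two dimensions are $1$ and $3$, or both are at most $2$.

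*Step 1: dimensions 1 and 3 cannot occur.* After exchanging $W$ and $W^\perp$ if necessary, $\dim\mathcal U=1$ and $\dim\mathcal V=3$. Then $B_i=u_0p_i^\top$ for a real unit vector $u_0\in W^\perp$ and linearly independent $p_1,p_2,p_3\in W$.

Let $N$ be the orthogonal complement of $u_0$ in $W^\perp$, and take $z\in N$. We have $P_WA_iz=-B_i^\top z=0$, so $A_iz\in W^\perp$. Therefore

$$0=P_WA_3z=P_W[A_1,A_2]z=-\langle u_0,A_2z\rangle p_1+\langle u_0,A_1z\rangle p_2 .$$

This identity and its cyclic versions give $\langle u_0,A_iz\rangle=0$ for every $i$. So $N$ is invariant under all generators. Irreducibility forces $N=0$, which contradicts $\dim W^\perp\ge2$.

*Step 2: there is an axis of symmetry.* Enlarge $\mathcal U$ and $\mathcal V$ to orthogonal planes. Multiplying $u$ and $v$ on the right by one unit quaternion leaves $uv^*$ unchanged. We may thus assume that the plane containing $\mathcal V$ is $\mathbb C_\omega=\operatorname{span}(1,\omega)$, for a unit imaginary quaternion $\omega=\sum_i\omega_i\mathbf e_i$.

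Then every $u_a\bar v_b$ lies in $\mathbb C_\omega^\perp$, so $\sum_i\omega_iB_i=0$. Hence $W$ is invariant under rotations about $\omega$. After rotating $W$, we may take this axis to be the third, and $W$ is a sum of some of the $E_m$.

*Step 3: there is only one boundary.* The span of the ranges of the $B_i$ lies in the span of the real components of $u$. It therefore has dimension at most $\dim\mathcal U\le2$. It is also invariant under rotations about the axis, so it is a single $E_m$.

Since $w_m>0$ for $0\le m<l$, this span contains every $E_m\subset W^\perp$ that has a neighbour $E_{m\pm1}$ in $W$. So there is only one such $E_m$. Applying the same argument to the $B_i^\top$, only one $E_m\subset W$ has a neighbour in $W^\perp$.

Thus $W$ is an initial or a final segment of $E_0,\dots,E_l$. Initial segments have odd dimension and proper final segments have even dimension, so $W=W_r$. ∎

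### A.2 The Hessian

By taking complements, assume $r=2m+1$ with $1\le m\le l-1$. The ranges of the $B_i$ at $W_r$ span $E_{m+1}$, and those of the $B_i^\top$ span $E_m$. Both spaces have dimension two.

The subspace $W_r$ has only one axis of symmetry, because two independent generators generate all three. By A.1 we can therefore write $nB=uv^*$ with $\mathcal V=\mathbb C:=\operatorname{span}(1,\mathbf e_3)$ and $\mathcal U=\mathbb C^\perp$.

A tangent vector to the Grassmannian is a linear map $Z:W_r\to W_r^\perp$. Follow the curve $e^{\epsilon(Z-Z^\top)}W_r$ in its moving basis. The derivatives of the blocks at $\epsilon=0$ are

$$\dot B_i=A_i^{22}Z-ZA_i^{11},$$

where the superscripts mark the diagonal blocks on $W_r$ and $W_r^\perp$. The map $Z\mapsto\dot B_3$ is injective, since $A_3^{11}$ and $A_3^{22}$ have disjoint spectra.

The Hessian is positive semidefinite, and its kernel contains the two-dimensional tangent space of the orbit. It suffices to show that, as $Z$ ranges over the kernel, $\dot B_3$ stays in a space of dimension at most two.

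*Step 1: $\dot B$ is tangent to the rank-one matrices.* Let $Z$ lie in the kernel, so that $\mathcal E-b_r=o(\epsilon^2)$ along the curve. One eigenvalue $t_1$ of $C$ is near $f$, and the others are near $0$ or $1$. Let $\delta$ be the sum of the distances of these others from $\{0,1\}$.

The trace in (4) is constant, so $|t_1-f|\le\delta$. Hence

$$\sum_jt_j(1-t_j)-f(1-f)\ge\big(1-|1-2f|\big)\delta-2\delta^2 .$$

Since $0<f<1$, we get $\delta=o(\epsilon^2)$. The squared singular values of $B$ are the numbers $t_j(1-t_j)$, so $B(\epsilon)$ is within $o(\epsilon)$ of a rank-one matrix. The rank-one matrices form a smooth manifold, and $\dot B$ is tangent to it. That is,

$$n\dot B=\dot u\,v^*+u\,\dot v^*$$

for some quaternion vectors $\dot u,\dot v$.

*Step 2: counting solutions.* Let $\alpha_a$ be the $\mathbb C$-component of $\dot u_a$, and let $\beta_b$ be the $\mathbb C^\perp$-component of $\dot v_b$. The $\mathbb C$-component of $n\dot B_{ab}$ is

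$$\alpha_a\bar v_b+u_a\bar\beta_b=\mathbf e_3(\dot B_3)_{ab}.$$

Its real part vanishes, so $\langle\alpha_a,v_b\rangle+\langle u_a,\beta_b\rangle=0$ for all $a,b$.

The $v_b$ span $\mathbb C$, so every real linear relation among the $u_a$ also holds among the $\alpha_a$. The $u_a$ span $\mathbb C^\perp$. Hence $\alpha_a=\Lambda u_a$ for a real linear map $\Lambda:\mathbb C^\perp\to\mathbb C$, and then $\beta_b=-\Lambda^\top v_b$.

Thus $\dot B_3$ is a linear function of $\Lambda$, which lies in a four-dimensional space. For $\zeta\in\mathbb C^\perp$, the map $\Lambda p=p\zeta$ gives $\alpha_a=u_a\zeta$ and $\beta_b=v_b\zeta$. For this map,

$$\alpha_a\bar v_b+u_a\bar\beta_b=u_a(\zeta+\bar\zeta)\bar v_b=0 .$$

So the linear function has a kernel of dimension at least two, and an image of dimension at most two. ∎

## Appendix B. Proofs for attention heads

**Lemma B.1 (Nearly optimal heads).** *Let $\operatorname{rank}T\le k$ and $R(T)\le R^\star+\varepsilon$. Then the singular values of $Q_lTQ_l$ satisfy $\sigma_r-\sigma_{r+1}\ge\eta$. Moreover, for some $W$,*

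$$\|T-T_W\|\le\sqrt\varepsilon+\lambda_0\sqrt{2\varepsilon/\Delta}.$$

*Proof.* Let $P$ project onto a $k$-dimensional space containing the range of $T$. Put $Q_<=\sum_{j<l}Q_j$ and $Q_>=I-Q_<-Q_l$, and set

$$\alpha=\operatorname{tr}((I-P)Q_<),\qquad\beta=\operatorname{tr}(PQ_>).$$

We have $R(T)=\|T-PK\|^2+\|K\|^2-\operatorname{tr}(PK^2)$. Using $\operatorname{tr}P=k$, and setting $\lambda_j=0$ for $j>L$,

$$R(T)-R^\star=\|T-PK\|^2+\sum_{j<l}(\lambda_j^2-\lambda_l^2)\operatorname{tr}((I-P)Q_j)+\sum_{j>l}(\lambda_l^2-\lambda_j^2)\operatorname{tr}(PQ_j).$$

Hence $\|T-PK\|^2\le\varepsilon$ and $\alpha+\beta\le\varepsilon/\Delta$.

Let $g_1\ge\dots\ge g_n$, all in $[0,1]$, be the eigenvalues of $G=Q_lPQ_l$ on $V_l$. The nonzero ones are also those of $PQ_lP$. The range of $P$ contains an $r$-dimensional subspace orthogonal to the lower shells. Testing $PQ_lP$ on this subspace, Ky Fan's maximum principle gives $\sum_{t\le r}g_t\ge r-\beta$.

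Since $\operatorname{tr}G=r+\alpha-\beta$, also $\sum_{t>r}g_t\le\alpha$. Therefore $g_r-g_{r+1}\ge1-\varepsilon/\Delta$.

Next, $\|Q_lTQ_l-\lambda_lG\|^2\le\varepsilon$. Mirsky's inequality for singular values gives $\sum_t(\sigma_t-\lambda_lg_t)^2\le\varepsilon$, and the first claim follows.

For the second, let $W$ be spanned by the top $r$ eigenvectors of $G$. Then

$$\|P-Q_<-P_W\|^2=2\Big(\alpha+\sum_{t\le r}(1-g_t)\Big)\le\frac{2\varepsilon}{\Delta}.$$

Since $(Q_<+P_W)K=T_W$ and $\|K\|_{\rm op}=\lambda_0$, the triangle inequality finishes the proof. ∎

**Proof of Proposition 4.2.** Put $M=Q_lTQ_l$. Lemma B.1 and (6) give $\mathcal E(T)\ge\mathcal E(M)\ge b_r\eta^2$.

Fix an axis with generator $A_\omega$. Split $M$ into orthogonal eigencomponents $M_\nu$ of $[A_\omega,\cdot\,]$, with eigenvalues $\mathrm i\nu$ and $|\nu|\le2l$. The squared change in $M$ under rotation by $\theta$ is

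$$\sum_\nu4\sin^2(\nu\theta/2)\|M_\nu\|^2\ \ge\ \frac{\sin^2(l\theta)}{l^2}\,\|[A_\omega,M]\|^2,$$

because $\sin(t)/t$ is nonnegative and decreasing on $(0,\pi]$. The average of $\|[A_\omega,M]\|^2$ over the axis is $\mathcal E(M)/3$. Finally, $S_\theta(T)\ge S_\theta(M)$. ∎

**Lemma B.2 (Persistence).** *Let $2\le r\le n-2$. Let $f_\epsilon(W)$ be rotation-invariant and jointly smooth for $\epsilon$ near $0$, with $f_0(W)=\mathcal E(P_W)$. For small $|\epsilon|$, the minimisers of $f_\epsilon$ are exactly the rotated copies of $W_r$.*

*Proof.* The gradient of $f_\epsilon$ at $W_r$ is a map $W_r\to W_r^\perp$ that commutes with rotations about the axis. These two spaces share no frequency, so the gradient is zero.

Choose a small coordinate disc through $W_r$ transverse to its orbit. By Theorem 3.1, after shrinking the disc, $f_\epsilon$ is strictly convex on it for all small $|\epsilon|$. Its unique minimiser there is $W_r$.

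The rotated discs cover a neighbourhood of the orbit. Outside this neighbourhood, $f_0$ exceeds its minimum by a fixed margin, by compactness and the equality cases. So $f_\epsilon$ has no minimiser outside it for small $|\epsilon|$. ∎

**Proof of Theorem 4.3.** For (a), apply Lemma B.2 to $f_\theta(W)=3\theta^{-2}S_\theta(P_W)$, which extends smoothly to $\theta=0$.

For (b), write $J_\gamma=R+\gamma\mathcal E$.

*Step 1: reduction to finite dimensions.* Compressing $T$ to the shells $0,\dots,L$ raises neither its rank nor $\mathcal E$. It strictly lowers $R$ unless $T$ is unchanged. So we may work with finite matrices, where minimisers exist by coercivity.

A minimiser satisfies $R(T)\le R^\star+\gamma\lambda_l^2b_r$. By Lemma B.1 it is within $O(\sqrt\gamma)$ of the compact manifold $\mathcal O=\{T_W\}$. Near $\mathcal O$, the matrices of rank at most $k$ have rank exactly $k$ and form a smooth manifold $\mathcal M$.

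*Step 2: reduction to the Grassmannian.* Let $\Gamma$ be the group generated by the rotations and the sign changes $I-2Q_j$, acting by conjugation. It acts isometrically on $\mathcal M$ and preserves $R$, $\mathcal E$ and $\mathcal O$. Take a $\Gamma$-equivariant tubular neighbourhood of $\mathcal O$ in $\mathcal M$, given by the normal exponential map.

The distance bound in Lemma B.1 shows that $R$ has positive definite Hessian on every normal fibre at its centre. After shrinking the neighbourhood, $J_\gamma$ has a unique minimiser $T(W,\gamma)$ on each fibre for small $|\gamma|$. By the implicit function theorem it is smooth in $(W,\gamma)$, with $T(W,0)=T_W$.

The function $h(W,\gamma)=J_\gamma(T(W,\gamma))$ is rotation-invariant. It satisfies $h(W,0)=R^\star$ and $\partial_\gamma h(W,0)=\lambda_l^2\mathcal E(P_W)$. Apply Lemma B.2 to $(h-R^\star)/(\gamma\lambda_l^2)$. For small $\gamma>0$, the minimisers of $J_\gamma$ are exactly the rotated copies of $T(W_r,\gamma)$.

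*Step 3: the form of the minimiser.* By uniqueness on its fibre, $T(W_r,\gamma)$ is fixed by every element of $\Gamma$ that fixes $T_{W_r}$. The sign changes make it block diagonal over shells.

It also commutes with rotations about the third axis and with half-turns that reverse this axis. Under this copy of $O(2)$, the frequency spaces within a shell are absolutely irreducible and pairwise inequivalent. So it is a scalar on each of them.

It has rank $k$ and is close to $T_{W_r}$, so these scalars vanish outside $V_0\oplus\dots\oplus V_{l-1}\oplus W_r$. Every matrix of this form is a feasible head. On the lower shells, $F$ minimises both terms of $J_\gamma$. On shell $l$ it remains to minimise the strictly convex function

$$\lambda_l^2\Big[\sum_{m=0}^ld_m(1-c_m)^2+2\gamma\sum_{m<l}w_m(c_m-c_{m+1})^2\Big],$$

subject to $c_m=0$ outside $I_r$. Its stationarity equations are (7). ∎

## Appendix C. Proof of Theorem 3.4

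List the generators as $L_1,\dots,L_p$, where $p=\binom d2$. On harmonics of degree $l$, each has operator norm $l$. Each commutator is zero or a generator up to sign, and $-\sum_aL_a^2=l(l+d-2)I$.

*Step 1: upper bounds.* The harmonic polynomials in the first three variables form a copy of $V_l$. Take $W_r$ inside it. The three generators acting on those variables contribute $b_r$.

For each unit vector $v$ in this copy, the other generators satisfy

$$\sum_a\|L_av\|^2=l(l+d-2)-l(l+1)=l(d-3).$$

Hence $b_r^{(d)}(l)\le b_r+2rl(d-3)$. For even $r$ we have $b_r=rn-r^2/2\le2rl$. For fixed odd $r$ we have $b_r/l^2\to2$. This proves both upper bounds.

*Step 2: a commuting limit.* Let $r$ be odd. Take minimising subspaces along a sequence of degrees that realises the lower limit, and identify each with $\mathbb R^r$.

The Hermitian matrices $\mathrm iL_a/l$ are bounded. Their commutators tend to zero in operator norm, and the sum of their squares tends to the identity. They thus define commuting elements of the C\*-algebra of bounded matrix sequences modulo null sequences, with joint spectrum in $S^{p-1}$.

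Apply the continuous functional calculus, compress to the subspaces, and take the limit along a free ultrafilter. This gives a positive unital map $C(S^{p-1})\to M_r(\mathbb C)$. By the Riesz theorem it is integration against a positive matrix-valued measure $\mu$ of total mass $I$. The $L_a$ and the subspaces are real, so $\overline{\mu(X)}=\mu(-X)$ for Borel sets $X$.

Define the positive measure $\nu(X\times X')=\operatorname{tr}(\mu(X)\mu(X'))$, whose total mass is $r$. For a subspace with projection $P$, we have $\mathcal E(P)=2\big(rl(l+d-2)-\sum_a\|PL_aP\|^2\big)$. Therefore

$$\liminf_{l\to\infty}\frac{b_r^{(d)}(l)}{l^2}=2\Big(r-\sum_a\Big\|\int\xi_a\,d\mu\Big\|^2\Big)=2\iint(1-\xi\cdot\xi')\,d\nu. \tag{8}$$

*Step 3: parity for maps to $S^2$.* Let $\Phi:S^{p-1}\to S^2$ be odd, measurable and defined $\mu$-almost everywhere. The matrices $H_i=\int\Phi_i\,d\mu$ are Hermitian and purely imaginary. So $Y_i=\mathrm iH_i$ is real and antisymmetric.

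The quaternion matrix $\sum_i\mathbf e_iY_i$ is Hermitian with trace zero. With $\tau_i$ the Pauli matrices, its complex form is $\int\big(\sum_i\Phi_i\tau_i\big)\otimes d\mu$, which lies between $-I$ and $I$.

Write its $r$ eigenvalues as $2t_j-1$. Then $t_j\in[0,1]$ and $\sum_jt_j=r/2$, which has fractional part $\frac12$. By (5),

$$\iint\big(1-\Phi(\xi)\cdot\Phi(\xi')\big)\,d\nu=r-\sum_i\|H_i\|^2=4\sum_jt_j(1-t_j)\ge1. \tag{9}$$

*Step 4: Gaussian rounding.* Let $G$ be a standard Gaussian $3\times p$ matrix. Put $\Phi(\xi)=\psi(G\xi)$, where $\psi(z)=z/|z|$. By Fubini's theorem, $\Phi$ is almost surely defined $\mu$-almost everywhere.

Let $a_j\ge0$ be the squared norm of the degree-$j$ part of the Hermite expansion of $\psi$ on $\mathbb R^3$. Then

$$\sum_ja_j=1,\qquad\sum_jja_j=\mathbb E\|\nabla\psi\|^2=\mathbb E\frac{2}{|z|^2}=2 .$$

For $\rho=\xi\cdot\xi'$, the inequality $1-\rho^j\le j(1-\rho)$ gives

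$$\mathbb E_G\big[1-\Phi(\xi)\cdot\Phi(\xi')\big]=\sum_ja_j(1-\rho^j)\le2(1-\rho).$$

Averaging (9) over $G$ shows that the right side of (8) is at least $1$. ∎
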